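# The price of anarchy of decentralized SIR epidemic management with logarithmic control costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a static game in which the regions of a networked SIR epidemic weaken their incoming transmission and opinion links at a logarithmic cost, and each region pays for the outcome of its own epidemic. Controls are chosen once and are not limited by a budget. A pure Nash equilibrium exists on every network.

The main efficiency results assume that the network is balanced, that every link has reproduction number at least $e$, and that health carries enough weight. For equal health weights, small initial outbreaks and a mild condition on prices, the worst-case Price of Anarchy (PoA) of each such network is within a factor 4 of an explicit invariant built from weighted core numbers.

With equal prices and weights and no opinion drift, the PoA is at most $1+1/\ln R$ on regular graphs with link reproduction number $R$, and at most 2 for symmetric next-generation matrices. Neither constant can be improved. If each region spreads the same reproduction number $R$ evenly over its links, the small-outbreak PoA is below 8 on planar graphs. Its worst case over graphs with $K$ regions has order $1+\ln K/\ln R$.

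## I. Introduction

During the Covid-19 pandemic, restrictions were often decided by countries, states or provinces, each weighing its own economic losses against its own infections. A region acting in this way ignores the cases it exports. It is then natural to ask how much is lost relative to a central planner, and which feature of the network determines the loss.

Lindamulage De Silva, Lasaulce, Morărescu and Varma [1] formulated a game for this question. Each region acts separately on its incoming epidemic and opinion links and pays the logarithm of each reduction factor. Health is measured through reproduction numbers, and the PoA is evaluated by simulation on ten regions. They find values up to about 2, growing with the density of the epidemic graph, and leave the dependence on the graphs open. An earlier game [2] charges each region for its infections. There, existence is proved for weakly interconnected regions, and the PoA is again computed numerically.

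Analytical bounds for related games are much more pessimistic. Bouveret and Mandel [3] study link-by-link protection at linear cost in an approximation of the SI model, and obtain a PoA that can grow with the number of agents, up to linearly. In the inoculation game on $K$ nodes, the worst case is $\Theta(K)$ [4], and it has order $\sqrt{Kd}$ for maximum degree $d$ [5]. For a non-atomic SIR game, Zhang and Kapoor [6] give welfare bounds that are exponential in the reproduction number.

We keep the controls and control costs of [1] and replace the reproduction numbers by the outcome of the nonlinear epidemic. There are three contributions.

1. A pure equilibrium exists however strongly the regions are coupled.
2. On balanced supercritical networks with equal health weights, the small-outbreak PoA is determined, network by network, up to a universal constant. Theorem 1 gives the precise hypotheses.
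3. On regular and on symmetric supercritical networks, we obtain optimal constants that do not depend on the number of regions.

To our knowledge, these are the first results of either of the last two kinds for a game between regions on nonlinear SIR dynamics.

The main difficulty is that an equilibrium can be arbitrarily close to the epidemic threshold. Infections then return to their region of origin with an unbounded amplification, which varies between regions. We control it by a pair of identities for the Green function of the final-size equation. Existence rests on the observation that final sizes are Bernstein functions [7]. The planner's cost is bounded by adapting the Donsker–Varadhan argument for the Perron root [8]; see [9] for centralized spectral design of lockdowns.

Sec. II describes the model, Sec. III analyzes the equilibria, and Sec. IV applies the results to families of networks. All proofs are in the Appendix.

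## II. Problem statement

### A. Dynamical system model

Let $\mathcal K=\{1,\dots,K\}$ be the set of regions. For $t\ge0$, the susceptible and infected fractions follow

$$\dot s_k=-s_k\sum_{\ell}\big[\beta^0_{k\ell}-u_{k\ell}+\theta_k\widehat\beta_{k\ell}\big]i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k,\qquad \theta_k=\sum_{j}v_{kj}p_{kj}\theta^0_j. \tag{1}$$

The initial condition is $i_k(0)=\iota_k\in(0,1)$ and $s_k(0)=1-\iota_k$. The natural transmission rates are $\beta^0_{k\ell}\geq0$, the drift amplitudes are $\widehat\beta_{k\ell}\geq0$, and the recovery rates are $\gamma_k>0$. The weights $p_{kj}\geq 0$ define the opinion graph. The opinions $\theta^0_j\geq0$ are those held before an influence campaign conducted at time 0.

Region $k$ chooses $u_{k\ell}\in[0,\beta^0_{k\ell})$ on each epidemic link and $v_{kj}\in(0,1]$ on each opinion link. We call both kinds of link *channels*. A channel $h$ has an owner $k(h)$, an effort $x_h\ge0$, and exposures $A_{h\ell}$.

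| Channel of Region $k$ | Effort $x_h$ | Exposures |
|---|---|---|
| epidemic link $(k,\ell)$ | $-\ln(1-u_{k\ell}/\beta^0_{k\ell})$ | $A_{h\ell}=\beta^0_{k\ell}/\gamma_\ell$, other entries zero |
| opinion link $(k,j)$ | $-\ln v_{kj}$ | $A_{h\ell}=p_{kj}\theta_j^0\widehat\beta_{k\ell}/\gamma_\ell$ for all $\ell$ |

Region $\ell$ is a *source* of $h$ if $A_{h\ell}>0$. Channels without a source are discarded. The set $\mathcal H_k$ of channels of Region $k$ is assumed to be nonempty. We write $|A_h|=\sum_\ell A_{h\ell}$ and $\ln^+=\max\{0,\ln\}$.

Let $T_{k\ell}(x)=\sum_{h\in\mathcal H_k}e^{-x_h}A_{h\ell}$ be the controlled next-generation matrix. Put $\bar s_k=s_k(\infty)$. The final size is $z_k=1-\bar s_k$, and the cumulative force of infection is $f_k=\ln(s_k(0)/\bar s_k)$. Since $\gamma_k\int_0^\infty i_k\,dt=z_k$, integrating (1) gives

$$f=T(x)z,\qquad z_k=\zeta_k(f_k):=1-(1-\iota_k)e^{-f_k}. \tag{2}$$

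### B. Strategic form game model

In the game $\mathcal G$, Region $k$ chooses $(x_h)_{h\in\mathcal H_k}$ to minimize

$$J_k(x)=\sum_{h\in\mathcal H_k}a_hx_h+b_kf_k(x), \tag{3}$$

with prices $a_h>0$ and a health weight $b_k>0$. The social cost is $J=\sum_kJ_k$. The PoA is the supremum of $J(x)/\min J$ over the pure Nash equilibria (NE) $x$.

*Remark 1.* The first term of (3) is the control cost of [1]. The health term is the one used in [3]. To first order it is the fraction of people infected, and Proposition 4 treats that fraction itself. The game differs from [1] in its health term, its infinite horizon and its single campaign. It also has no direct cost of opinions and no budget, box or coupled constraints. We make no claim about the reproduction-number game of [1].

Define

$$\alpha_k=\sum_{h\in\mathcal H_k}a_h,\qquad \alpha=\sum_k\alpha_k,\qquad \eta_k=\max_\ell\sum_{h\in\mathcal H_k:\,A_{h\ell}>0}a_h,\qquad R_h=\frac{\alpha_{k(h)}|A_h|}{a_h}. \tag{4}$$

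For the price $\alpha_k$, Region $k$ divides all of its transmission by $e$. For at most $\eta_k$, it does so for any one source. The *link reproduction number* $R_h$ is the row sum of $T(0)$ that the owner would have if all its channels carried as much exposure per unit price as $h$. If $R_h=R$ for all $h$, then $R$ is the basic reproduction number.

**Assumption 1.**

(i) The network is *balanced*: $\sum_ha_hA_{h\ell}/|A_h|=\alpha_\ell$ for every $\ell$.

(ii) It is *supercritical*: $R_h\ge e$ for every $h$. □

*Remark 2.* Condition (i) does not require symmetric rates. It holds if the epidemic graph is undirected, the two directions of each link have the same price, and $\widehat\beta$ is diagonal or zero. The opinion graph is then arbitrary. Assumption 1 is used only where it is stated.

## III. Nash equilibrium analysis

### A. Existence analysis

Let $S=\mathrm{Diag}(\bar s)$, $G=(I-TS)^{-1}$ and $g_k=G_{kk}\ge1$. These are well defined by Appendix A. The number $g_k$ measures how much the network amplifies an additional exposure in Region $k$ by sending infections back to it.

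**Proposition 1.** The game $\mathcal G$ has a pure NE. A profile $x$ is an NE if and only if

$$x_h=\ln^+\frac{b_kg_k(Az)_h}{a_h}\qquad\text{for all }k\text{ and }h\in\mathcal H_k. \tag{5}$$

**Proof.** See Appendix B. ■

Uniqueness is not needed, since the bounds below hold for every NE.

### B. Cost of the decentralized and centralized solutions

Let $B_{h\ell}=b_{k(h)}A_{h\ell}/b_\ell$. The *core numbers* are the unique nonnegative solution of

$$\kappa_k=b_k\iota_k+\sum_{h\in\mathcal H_k}\min\{a_h,(B\kappa)_h\}. \tag{6}$$

They can be computed by iterating (6) from zero. As with the cores of a graph [10], many links do not suffice to make $\kappa_k$ large: the links must also be fed by regions with large values.

Set $\tau_h=(B\kappa)_h/a_h$ and $\varepsilon_k=b_k\iota_k/\alpha_k$. Let $\varrho_k>1$ solve $(\varrho_k-1)^2=\varepsilon_k\varrho_k$.

**Proposition 2.** Let $x$ be an NE on an arbitrary network.

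(i) With $M_h=a_h^{-1}\sum_\ell B_{h\ell}\max\{\kappa_\ell,\varrho_\ell\alpha_{k(h)}\}$,

$$J(x)\le\sum_ha_h\big(1+\ln\max\{e,M_h\}\big). \tag{7}$$

(ii) Let $\bar g=1+\max_k\eta_k/(b_k\iota_k)$. If $\alpha_k(\iota_k+\alpha_k/b_k)\le\eta_k$ for all $k$, then

$$J(x)\ge\sum_ha_h\Big(\ln^+\frac{\tau_h}{\bar g}+\frac{\min\{1,\tau_h\}}{\bar g}\Big). \tag{8}$$

**Proof.** See Appendix C. ■

Let $C^\star$ be the least value of $\sum_ha_hx_h$ for which $T(x)$ has spectral radius at most 1.

**Proposition 3.** Suppose that $b_k\ge2\alpha_k$ for all $k$. Then $\min J\ge C^\star$. If the network is balanced, then also

$$\min J\ge\sum_ha_h\ln R_h+\sum_k\alpha_k\ln\varrho_k. \tag{9}$$

**Proof.** See Appendix D. ■

### C. Efficiency measures

Fix the network and the prices, and suppose that

$$\eta:=\max_k\eta_k\le\min_k\alpha_k. \tag{10}$$

This holds if all epidemic links have the same price, every region has at least one such link, and all regions have the same total price of opinion links.

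The *small-outbreak PoA*, denoted $\mathrm{PoA}^\star$, is the supremum of the PoA over common health weights $b_k=b\ge2\max_\ell\alpha_\ell$ and initial conditions $0<\iota_k\le\eta/b$. We compare it with an invariant that depends on neither $b$ nor $\iota$. Define

$$\kappa^\star_k=\eta+\sum_{h\in\mathcal H_k}\min\{a_h,(A\kappa^\star)_h\},$$

$$\Gamma=\sum_ha_h\ln^+\frac{(A\kappa^\star)_h}{a_h},\qquad \Lambda=\sum_ha_h\ln\max\{e,R_h\}.$$

**Theorem 1.** On every network satisfying Assumption 1 and (10),

$$\boxed{\ \frac14\Big(1+\frac\Gamma\Lambda\Big)\ \le\ \mathrm{PoA}^\star\ \le\ 3.1+\frac\Gamma\Lambda\ } \tag{11}$$

Under (10) alone, the lower bound still holds. The upper bound then holds after multiplication by $\Lambda/C^\star$, provided $C^\star>0$.

**Proof.** See Appendix E. ■

The mechanism is as follows. A region tolerates a weighted flow of infection on each channel up to the price of that channel. Well-connected regions that infect one another therefore tolerate a high prevalence. Their smaller neighbors pay the logarithm of this prevalence to protect themselves.

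The next result gives exact constants and allows large initial outbreaks. Let $\ln\mathcal R=\Lambda/\alpha$. Under Assumption 1, $\mathcal R$ is the price-weighted geometric mean of the $R_h$. Define the *mismatch*

$$\Delta=\frac1\alpha\sum_ha_h\ln^+D_h,\qquad D_h=\sum_\ell\frac{A_{h\ell}}{|A_h|}\,\frac{b_{k(h)}}{b_\ell}\max\Big\{1,\frac{\alpha_\ell}{\alpha_{k(h)}}\Big\}.$$

**Theorem 2.** Let Assumption 1 hold and let $b_k\ge2\alpha_k$ for all $k$. Suppose that $\varepsilon_\ell$ is constant on the sources of each channel. This last condition is automatic when $\widehat\beta$ is diagonal or zero.

(i) Every NE satisfies $J(x)\le\min J+(1+\Delta)\alpha$, and

$$\mathrm{PoA}\le1+\frac{1+\Delta}{\ln\mathcal R}.$$

In particular, $\mathrm{PoA}\le1+1/\ln\mathcal R$ if $\alpha_k$ and $b_k$ do not depend on $k$.

(ii) Suppose that there are no opinion channels, all prices are equal, all health weights are equal, and the matrix $(\beta^0_{k\ell}/\gamma_\ell)$ is symmetric. Then $\mathrm{PoA}\le2$, whatever the degrees are.

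Neither $1+1/\ln\mathcal R$ nor 2 can be lowered.

**Proof.** See Appendix F. ■

## IV. Performance analysis on families of networks

*Influence of the epidemic graph.* Consider an undirected graph with a loop at each region, representing internal transmission. A loop counts once in the degree $d_k$. The *standard game* on this graph has no opinion channels, unit prices, and a common weight $b\ge2\max_kd_k$. Its rates satisfy $\beta^0_{k\ell}/\gamma_\ell=R/d_k$ on each link, where $R\ge e$. Thus $R_h=R$ and $\eta=1$, and both Assumption 1 and (10) hold.

**Corollary 1.** In the standard game:

(a) On every $d$-regular graph, the supremum of the PoA over $b$ and all initial conditions lies between $1+1/\ln R-6d^{-1/3}$ and $1+1/\ln R$.

(b) If the links can be oriented with all out-degrees at most $m$, loops included, then $\mathrm{PoA}^\star\le5.1+\ln(3m)/\ln R$. In particular, $\mathrm{PoA}^\star<8$ on every planar graph.

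(c) The maximum of $\mathrm{PoA}^\star$ over graphs with $K$ regions is $\Theta(1+\ln K/\ln R)$, with universal constants. This order is attained with average degree below 4.

**Proof.** See Appendix G. ■

The loss is therefore not monotone in density. Completing the sparse graphs of (c) brings the PoA of the standard game down to at most 2.

*Influence of the opinion graph.*

**Corollary 2.** Let the epidemic graph be undirected and regular, with a common link price. Suppose that $\widehat\beta$ is diagonal, $R_h\ge e$ for all channels, and $b_k=b\ge2\max_\ell\alpha_\ell$. Then, for every opinion graph, all opinion prices and all initial conditions compatible with these hypotheses,

$$\mathrm{PoA}\le1+\frac{1+1/e}{\ln\mathcal R}<2.4.$$

**Proof.** See Appendix G. ■

*Influence of the cost function.* Let $\mathcal G'$ be the game in which the health term of (3) is replaced by $b\,[s_k(0)-s_k(\infty)]$.

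**Proposition 4.** Fix a network satisfying Assumption 1 and (10). For all sufficiently large $b$, the game $\mathcal G'$ has a pure NE for every initial condition $0<\iota_k\le\eta/b$. Its worst PoA over these initial conditions satisfies (11) up to an error that tends to zero as $b\to\infty$.

**Proof.** See Appendix H. ■

## V. Summary and conclusions

We have analyzed the loss from decentralization when regions use the controls of [1] and pay for the outcome of the SIR epidemic. For balanced supercritical networks with sufficiently large health weights, three conclusions follow.

1. The number of regions does not by itself cause a large loss. In the standard game on a regular graph, the PoA is at most $1+1/\ln R$.
2. For equal health weights, prices satisfying (10) and small outbreaks, the core numbers determine the worst-case loss within a factor 4.
3. On a regular epidemic graph with equal link prices, equal health weights and drift inside regions, no opinion graph raises the PoA above 2.4.

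Several extensions remain open. With repeated campaigns, a region can alter the transmission rates of other regions, which the proofs do not allow. Budgets may prevent a region from protecting itself. Finally, the optimal constant on regular graphs is not determined here for $1<R<e$.

## Appendix

### A. Auxiliary results

Vector inequalities are componentwise. The first lemma is classical [11].

**Lemma 1.** Let $\Phi:\mathbb R_+^K\to\mathbb R_+^K$ be continuous, bounded, nondecreasing and concave, with $\Phi(0)>0$. Then $\Phi$ has a unique fixed point, which is the limit of $\Phi^n(0)$. It lies above every $y'$ with $y'\le\Phi(y')$ and below every $y''$ with $y''\ge\Phi(y'')$.

*Proof.* The iterates increase to a fixed point, so it suffices to show that $y'\le y''$. Let $t=\max_ky'_k/y''_k$. If $t>1$, concavity gives

$$y'\le\Phi(ty'')\le t\Phi(y'')-(t-1)\Phi(0)<ty'',$$

which contradicts the definition of $t$. ■

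The lemma applies to (6) and to $z\mapsto\zeta(Tz)$. Since $\zeta_k$ is concave with $\zeta_k'(f_k)=\bar s_k$, and since $e^{f}-1\ge f$,

$$\iota_k+\bar s_kf_k\le z_k\le\iota_k+f_k,\qquad z_k\ge e^{-f_k}(\iota_k+f_k). \tag{12}$$

Hence $TSf\le T(z-\iota)<f$. So $TS$ has spectral radius below 1, and $G=\sum_{n\geq0}(TS)^n$. The implicit function theorem applied to (2) shows that $f$ is smooth in $x$, with

$$\frac{\partial f_k}{\partial x_h}=-g_ke^{-x_h}(Az)_h\qquad(h\in\mathcal H_k). \tag{13}$$

The nonnegative matrix $G'=(I-ST)^{-1}=SGS^{-1}$ also has diagonal $g$. By (12), $(I-ST)z=z-Sf\ge\iota$. Therefore

$$G'\iota\le z,\qquad\text{and in particular}\qquad g_k\iota_k\le z_k. \tag{14}$$

**Lemma 2.** Let $Q_{k\ell}=T_{k\ell}z_\ell/f_k$ and $H_{\ell k}=\bar s_\ell G_{\ell k}f_k/z_\ell$. Then $0\le H_{\ell k}\le g_k$, and

$$\sum_\ell Q_{k\ell}(g_k-H_{\ell k})=1,\qquad\sum_kQ_{k\ell}H_{\ell k}=g_\ell-1. \tag{15}$$

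*Proof.* The matrix with entries $(TS)_{k\ell}f_\ell/f_k$ is substochastic. In the associated killed Markov chain, the expected number of visits to $k$ from $\ell$ is $G_{\ell k}f_k/f_\ell$. This is at most the expected number from $k$, which is $g_k$. Since $\bar s_\ell f_\ell\le z_\ell$, we obtain $H_{\ell k}\le g_k$.

The rows of $Q$ sum to 1. The identities follow from

$$\sum_\ell Q_{k\ell}H_{\ell k}=(TSG)_{kk}=g_k-1,\qquad \sum_kQ_{k\ell}H_{\ell k}=(GTS)_{\ell\ell}=g_\ell-1.\qquad■$$

### B. Proof of Proposition 1

By (13), equation (5) is the first-order condition

$$b_kg_ke^{-x_h}(Az)_h\le a_h,\qquad\text{with equality if }x_h>0. \tag{16}$$

It is therefore necessary. The right side of (5) is continuous in $x$, and it is bounded because $g_k\le1/\iota_k$. Brouwer's theorem gives a solution. It remains to show that every solution $x$ is an NE.

Fix $k$ and the efforts of the other regions. For $\varphi>0$, let $Z(\varphi)$ be the unique solution of

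$$Z_k=\zeta_k(\varphi),\qquad Z_\ell=\zeta_\ell\big((TZ)_\ell\big)\quad(\ell\ne k).$$

It does not depend on the efforts of Region $k$.

A Bernstein function is a nonnegative function on $(0,\infty)$ with a completely monotone derivative. We use the following facts [7, Chs. 1 and 3]. The class is closed under nonnegative linear combinations, composition and finite pointwise limits. If $F\not\equiv0$ belongs to it, then $F(\varphi)/\varphi$ is completely monotone, and hence log-convex.

Each $\zeta_\ell$ is a Bernstein function. So are the components of the iterates that converge to $Z$ in Lemma 1, and therefore so is each $Z_\ell$. Thus $\psi_\ell(\varphi)=\ln(Z_\ell(\varphi)/\varphi)$ is smooth and convex.

For $h\in\mathcal H_k$, let $\omega_{h\ell}=e^{-x_h}A_{h\ell}z_\ell/f_k$. These weights sum to 1. Put $\omega_h=\sum_\ell\omega_{h\ell}$ and $\Psi=\sum_{h,\ell}\omega_{h\ell}\psi_\ell$.

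Let $x'$ be a deviation by Region $k$, and let $\varphi=f_k(x')$. Its final sizes are $Z(\varphi)$, so (2) reads

$$\sum_{h,\ell}\omega_{h\ell}\exp\big(x_h-x'_h+\psi_\ell(\varphi)-\psi_\ell(f_k)\big)=1. \tag{17}$$

Differentiating at $x'=x$ and using (13) gives $\Psi'(f_k)=-1/(g_kf_k)$.

Let $\chi=b_kg_kf_k$. By (16), $\chi\omega_h\le a_h$, with equality when $x_h>0$. Together with Jensen's inequality in (17), this gives

$$\sum_ha_h(x'_h-x_h)\ge\chi\sum_h\omega_h(x'_h-x_h)\ge\chi\big[\Psi(\varphi)-\Psi(f_k)\big]. \tag{18}$$

By convexity, the right side is at least $-b_k(\varphi-f_k)$. Hence $J_k(x')\ge J_k(x)$. ■

### C. Proof of Proposition 2

Put $y_k=b_kz_k$ and $\mu_h=(By)_h$. Equation (5) becomes $x_h=\ln^+(g_k\mu_h/a_h)$, so

$$b_kf_k=\sum_{h\in\mathcal H_k}\min\{a_h/g_k,\mu_h\}\le\alpha_k/g_k. \tag{19}$$

*Part (i), two pointwise bounds.* We first show that

$$y_k\le\kappa_k,\qquad g_ky_k\le\varrho_k\alpha_k. \tag{20}$$

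By (12) and (19), $y$ is a subsolution of (6), which gives the first bound.

For the second, let $\xi=g_k\varepsilon_k$. Then $g_ky_k\le\alpha_k(1+\xi)$ by (12) and (19). Also, (12) and (14) give $(g_k-1)\iota_k\le f_k$, so $(g_k-1)\varepsilon_k\le1/g_k$. Multiplying by $\xi$ gives $\xi^2\le\varepsilon_k(1+\xi)$, that is, $1+\xi\le\varrho_k$.

*Part (i), averaging over channels.* Call $h$ active if $x_h>0$. For an active $h\in\mathcal H_k$, set

$$\pi_{h\ell}=\frac{B_{h\ell}y_\ell}{\mu_h},\qquad U_h=\sum_\ell\pi_{h\ell}(g_k-H_{\ell k}),\qquad V_h=\sum_\ell\pi_{h\ell}H_{\ell k}\frac{y_\ell}{\varrho_\ell\alpha_k}.$$

Channel $h$ contributes $\pi_{h\ell}a_h/(g_kb_kf_k)\ge\pi_{h\ell}a_h/\alpha_k$ to $Q_{k\ell}$. All terms in (15) are nonnegative, so (15) and (20) yield

$$\sum_{h\text{ active}}a_hU_h\le\alpha,\qquad \sum_{h\text{ active}}a_hV_h\le\sum_\ell\frac{(g_\ell-1)y_\ell}{\varrho_\ell}\le\alpha-\sum_\ell\frac{\alpha_\ell}{g_\ell}. \tag{21}$$

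*Part (i), conclusion.* Fix an active $h\in\mathcal H_k$ and let $n_\ell=\max\{\kappa_\ell,\varrho_\ell\alpha_k\}$. By (20), $y_\ell/n_\ell\le1$. The Cauchy–Schwarz inequality then gives

$$U_h+V_h\ge\frac{g_k}{\mu_h}\sum_\ell\frac{B_{h\ell}y_\ell^2}{n_\ell}\ge\frac{g_k\mu_h}{\sum_\ell B_{h\ell}n_\ell}=\frac{e^{x_h}}{M_h}.$$

Since $\ln t\le t-1$,

$$x_h\le\ln\max\{e,M_h\}-1+U_h+V_h.$$

This also holds for inactive channels, with $U_h=V_h=0$. Multiply by $a_h$, sum, and use (21). By (19), the health cost is at most $\sum_\ell\alpha_\ell/g_\ell$. Adding it cancels the last term of (21) and gives (7).

*Part (ii).* By (16), $e^{-x_h}\mu_h\le a_h$ for every channel. Hence $b_\ell T_{\ell k}z_k\le\eta_\ell$, and so $T_{\ell k}z_k\le(\bar g-1)\iota_\ell$. From $G'=I+G'ST$ and (14),

$$(g_k-1)z_k=\sum_\ell G'_{k\ell}\bar s_\ell T_{\ell k}z_k\le(\bar g-1)(G'\iota)_k\le(\bar g-1)z_k.$$

Thus $g_k\le\bar g$.

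Let $m_k=\sum_{h\in\mathcal H_k}\min\{a_h,\bar g\mu_h\}\le\alpha_k$. By (19), $\bar gb_kf_k\ge m_k$. Using (12),

$$\bar gy_k\ge\bar gb_k\iota_k+(1-z_k)m_k\ge b_k\iota_k+m_k+(\eta_k-\alpha_kz_k).$$

The last bracket is nonnegative because $z_k\le\iota_k+\alpha_k/b_k$. So $\bar gy$ is a supersolution of (6), and $\mu_h\ge a_h\tau_h/\bar g$. Substituting this and $1\le g_k\le\bar g$ in (5) and (19) gives (8). ■

### D. Proof of Proposition 3

Let $x$ be any profile, and put $x'_h=x_h+f_{k(h)}$. By (12), $(T(x')z)_k=e^{-f_k}f_k\le z_k$. So $T(x')$ has spectral radius at most 1, and

$$C^\star\le\sum_ha_hx_h+\sum_k\alpha_kf_k\le J(x).$$

Now suppose that the network is balanced, and let $\nu_{h\ell}=a_hA_{h\ell}/|A_h|$. Equation (2) can be written as

$$f_k=\sum_{h\in\mathcal H_k}\sum_\ell\frac{\nu_{h\ell}}{\alpha_k}R_he^{-x_h}z_\ell,$$

where the weights $\nu_{h\ell}/\alpha_k$ sum to 1. Apply Jensen's inequality to $\ln f_k$, multiply by $\alpha_k$, and sum over $k$. Since $\sum_h\nu_{h\ell}=\alpha_\ell$,

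$$J(x)\ge\sum_ha_h\ln R_h+\sum_k\alpha_k\Big[\ln\frac{z_k}{f_k}+\frac{b_kf_k}{\alpha_k}\Big].$$

It remains to show that each bracket is at least $\ln\varrho_k$. Drop the index $k$ and let $w=\iota/f$. By (12) and $b_k\ge2\alpha_k$, the bracket is at least $\ln(1+w)+\varepsilon/(2w)$. This suffices if $w\ge\varrho-1$.

Otherwise $w=t(\varrho-1)$ with $0<t<1$, and $1+w\ge t\varrho$. We use $\ln(p/q)\le(p-q)/\sqrt{pq}$ for $p\ge q>0$, and $2\sqrt t\,(1-t)\le1$. These give

$$\ln\frac{\varrho}{1+w}\le\frac{(1-t)(\varrho-1)}{\sqrt t\,\varrho}\le\frac{\varrho-1}{2t\varrho}=\frac{\varepsilon}{2w}.\qquad■$$

### E. Proof of Theorem 1

Here $B=A$. Note that $\alpha\le\Lambda$.

*Upper bound.* Since $b\iota_k\le\eta\le\alpha_k$, we have $\kappa\le\kappa^\star$ by Lemma 1, and $\varrho_k\le(3+\sqrt5)/2<2.62$. Let $\tau^\star_h=(A\kappa^\star)_h/a_h$. Then $M_h\le\tau_h^\star+2.62R_h$. Since $2.62+1/e<3$,

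$$\max\{e,M_h\}\le3\max\{1,\tau^\star_h\}\max\{e,R_h\}.$$

By (7), every NE costs at most $\Gamma+\Lambda+(1+\ln3)\alpha\le\Gamma+3.1\Lambda$. Proposition 3 gives $\min J\ge\Lambda$ under Assumption 1, and $\min J\ge C^\star$ in general.

*Lower bound.* Take $\iota_k=\eta/b$, with $b$ large enough for Proposition 2(ii) to apply. Then $\kappa=\kappa^\star$ and $\bar g=2$. For all $\tau\geq0$,

$$\ln^+(\tau/2)+\tfrac12\min\{1,\tau\}\ge\ln^+\tau-0.2.$$

So every NE costs at least $\Gamma-0.2\Lambda$.

The planner may choose $x_h=\ln^+(2R_h)$. The row sums of $T$ are then at most $1/2$, so (12) gives $f_k\le\eta/b$. By (10),

$$\min J\le\Lambda+\alpha\ln2+K\eta\le2.7\Lambda.$$

Thus $\mathrm{PoA}\ge(\Gamma/\Lambda-0.2)/2.7$. This implies the lower bound in (11) when $\Gamma/\Lambda\ge3$. In the remaining case it follows from $\mathrm{PoA}\ge1$. ■

### F. Proof of Theorem 2

Since $\varrho_\ell\ge1+\varepsilon_\ell$, equation (6) gives $\kappa_\ell\le\varrho_\ell\alpha_\ell$. Let $\varrho_{(h)}$ be the common value of $\varrho_\ell$ on the sources of $h$. Then $M_h\le\varrho_{(h)}R_hD_h$. By balance,

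$$\sum_ha_h\ln\varrho_{(h)}=\sum_{h,\ell}\nu_{h\ell}\ln\varrho_\ell=\sum_\ell\alpha_\ell\ln\varrho_\ell.$$

As $R_h\ge e$, inequalities (7) and (9) give

$$J(x)\le\Lambda+\sum_\ell\alpha_\ell\ln\varrho_\ell+(1+\Delta)\alpha\le\min J+(1+\Delta)\alpha.$$

Part (i) follows because $\min J\ge\Lambda=\alpha\ln\mathcal R$.

For (ii), let $\bar h$ be the reverse of the link $h=(k,\ell)$. Symmetry gives $\alpha_\ell/\alpha_k=R_{\bar h}/R_h$. Both $R_h$ and $R_{\bar h}$ are at least $e$, so $1+\ln^+D_h\le\ln R_{\bar h}$. Summing over $h$ gives $(1+\Delta)\alpha\le\Lambda\le\min J$.

Optimality follows from the lower bound in Corollary 1(a) as $d\to\infty$. Take $R=\mathcal R$ for (i) and $R=e$ for (ii). ■

### G. Proofs of Corollaries 1 and 2

In the standard game, $\alpha_k=d_k$ and $\Lambda=\alpha\ln R$.

*Corollary 1(a).* The upper bound is Theorem 2(i). For the lower bound, let $\delta=d^{-1/3}$ and $\iota_k=1/(\delta b)$, with $b$ large. Then $\bar g=1+\delta$, $\kappa_k=d+1/\delta$ and $\tau_h\ge R$. By (8), every NE costs at least $\alpha(\ln R+1-2\delta)$.

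The uniform effort $\ln R+\ln(1+\delta)$ gives row sums $1/(1+\delta)$. Then $bf_k\le b\iota_k/\delta=\delta d$, so $\min J\le\alpha(\ln R+2\delta)$. Since $\ln R\ge1$, the ratio of the two bounds is at least $1+1/\ln R-6\delta$.

*Corollary 1(b).* In the equation for $\kappa^\star_k$, bound the term of each outgoing link by 1, and that of each other link $\ell\to k$ by $R\kappa^\star_\ell/d_k$. Multiply by $d_k$ and sum. Since $\kappa^\star_\ell\le2d_\ell$,

$$\sum_kd_k\kappa^\star_k\le(1+m)\alpha+Rm\sum_\ell\kappa^\star_\ell\le3Rm\,\alpha.$$

Jensen's inequality gives

$$\Gamma\le\sum_\ell d_\ell\ln(R\kappa^\star_\ell)\le\alpha\ln(3R^2m).$$

Now apply (11). A simple planar graph is a union of three forests [12], so $m=4$ suffices once loops are included.

*Corollary 1(c).* Since $\kappa^\star_\ell\le K+1$, we have $\Gamma\le\alpha\ln(R(K+1))$. This gives the upper bound.

For the lower bound, take a clique of $n$ hubs and attach $n$ leaves to each hub. Then $K=n^2+n$ and $\alpha=4n^2$. Hubs have degree $2n$ and leaves have degree 2. Since $R\ge2$, the vector equal to $n$ on hubs and 0 on leaves is a subsolution of the equation for $\kappa^\star$. Each of the $n^2$ channels from a hub to a leaf therefore has $\tau_h^\star\ge Rn/2\ge n$. Hence

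$$\frac\Gamma\Lambda\ge\frac{\ln n}{4\ln R}.$$

For other values of $K$, add at most $2n+1$ isolated regions. This keeps $\alpha\le7n^2$ and the average degree below 4.

*Corollary 2.* The network is balanced by Remark 2, and opinion channels have $D_h=1$. Let $a$ be the price of an epidemic link and $d$ the degree. Since $\alpha_k\ge ad$ and $\ln t\le t/e$,

$$\alpha\Delta\le\sum_\ell ad\,\ln\frac{\alpha_\ell}{ad}\le\frac\alpha e.$$

Apply Theorem 2(i). ■

### H. Proof of Proposition 4

Let $\bar R$ be the largest row sum of $T(0)$, so that $f_k\le\bar R$ for every profile. Take $b>6e^{\bar R}\max_k\alpha_k$. Then $\iota_k\le1/2$ and

$$b\zeta_k'(\varphi)>3\alpha_k\qquad\text{for }0<\varphi\le\bar R. \tag{22}$$

*Existence.* The first-order condition of $\mathcal G'$ is (5) with $b_k=b\bar s_k$. Brouwer's theorem again gives a solution, and (18) holds with $\chi=b_kg_kf_k\le\alpha_k$. It suffices to show that $f_k$ minimizes $F=\chi\Psi+b\zeta_k$ on $(0,\bar R]$. We already know that $F'(f_k)=0$.

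By its Lévy–Khintchine representation [7, Ch. 3], a bounded Bernstein function satisfies

$$Z_\ell(\varphi)/\varphi=\int_0^\infty e^{-\varphi t}w_\ell(t)\,dt$$

with $w_\ell$ nonincreasing. Thus $-\psi_\ell'$ and $\psi_\ell''$ are the mean and variance of a nonincreasing density on $(0,\infty)$.

By Khinchine's theorem [13, Sec. V.9], such a law is that of $UY$, with $U$ uniform on $[0,1]$ and independent of $Y\geq0$. Its second moment is therefore at least $4/3$ times its squared mean. Hence $\psi_\ell''\ge(\psi_\ell')^2/3$, and Jensen's inequality gives $\Psi''\ge(\Psi')^2/3$.

At any critical point of $F$, (22) gives $|\Psi'|=b\zeta_k'/\chi>3$. Since $\zeta_k''=-\zeta_k'$,

$$F''\ge\chi|\Psi'|\big(|\Psi'|/3-1\big)>0.$$

So $F$ has only one critical point, and this point is its global minimizer.

*Efficiency.* By Proposition 1, an NE of $\mathcal G'$ is an NE of $\mathcal G$ with the frozen weights $b_k=b\bar s_k$. By (19), $f_k=O(1/b)$, uniformly over equilibria and admissible initial conditions. Hence $b_k/b\to1$ and $B\to A$. By (12),

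$$b_kf_k\le b(z_k-\iota_k)\le bf_k,$$

so the two social costs differ by $o(1)$.

Solutions of (6) stay bounded. By uniqueness, they tend to $\kappa^\star$ when $B\to A$ and the constant terms tend to $\eta$. Smaller constant terms only decrease them. Also, $\bar g\to2$ when $\iota_k=\eta/b$. Both equilibrium estimates of Appendix E therefore hold up to $o(1)$.

Finally, (12) and (22) give $2\alpha_kf_k\le b(z_k-\iota_k)\le bf_k$ for every profile. The bound $2.7\Lambda$ on the planner's cost thus remains valid. The lower bound $\Lambda$ follows from Proposition 3 with weights $2\alpha_k$. ■
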